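\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\eps{\epsilon}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\Var{\operatorname{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Limits of a randomized approximation scheme for matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how well a matrix product can be estimated in spectral
norm from one randomized Walsh--Hadamard rotation of its factors followed by
uniform column sampling.
For factors with $m$ columns and stable rank at most $k$, relative error
$\veps$, and a fixed failure probability, the optimal number of samples is
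$\Theta(k/\veps^2 + k\log(k)/\veps)$, provided that $k$ is large, $\veps$ is
small, and $Ck/\veps^2 \leq m \leq e^{k/\veps}$.
The lower bound holds for every estimator.
The upper bound is attained by a nonlinear correction to the usual sum of
outer products.
When $m$ is quasi-polynomially large, every input-independent reweighting of
the outer products needs $\Omega(k\log(k)/\veps^2)$ samples.
\end{abstract}

\section{Introduction}

Consider nonzero matrices $A = [a_1|\dotsb|a_m] \in \R^{d_A \times m}$ and
$B = [b_1|\dotsb|b_m] \in \R^{d_B \times m}$ whose shared dimension $m$ is
too large for $AB^\t$ to be formed directly.
The scheme of Sarl\'os~\cite{Sar06}, which builds on~\cite{AC09} and was
analyzed in spectral norm by Hsu, Kakade, and Zhang~\cite{HKZ12a}, first
shortens both factors.
Let $H = [h_1|\dotsb|h_m] \in \{\pm1\}^{m \times m}$ be a Hadamard matrix.
Draw a diagonal matrix $D = \diag(\eps)$ of independent random signs and
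independent uniform indices $i_1,\dotsc,i_n \in [m] := \{1,\dotsc,m\}$, and
put
\[ S := \frac1{\sqrt n} \, D \, [h_{i_1}|\dotsb|h_{i_n}] . \]
Thus $AS$ and $BS$ consist of rescaled columns sampled from $A\Theta$ and
$B\Theta$, where $\Theta := DH/\sqrt m$ is a random rotation.
The scheme returns $(AS)(BS)^\t$.

Fix positive integers $k_A, k_B$ and a failure probability $\delta \in
(0,1/3)$, and write
\[ k := \max\{k_A,k_B\} \qquad\text{and}\qquad L := \ln(k/\delta) . \]
Call $(A,B)$ \emph{admissible} if the stable ranks $\|A\|_F^2/\|A\|^2$ and
$\|B\|_F^2/\|B\|^2$ are at most $k_A$ and $k_B$, where $\|\cdot\|$ is the
spectral norm.
The \emph{error} of an estimate $\wh M$ is $\|\wh M - AB^\t\| /
(\|A\|\|B\|)$.
Throughout, $C$ and $c$ are positive absolute constants that may change from
line to line, and $x \lesssim y$ means $x \leq Cy$.
The theorem of~\cite{HKZ12a} bounds the error of the scheme, with
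probability $1-\delta$, by
\[ C \biggl( \sqrt{\frac{\mu L}{n}} + \frac{\mu L}{n} \biggr) ,
\qquad \mu := k + \ln(m/\delta) . \]

We ask how much of this bound is forced by the data that the scheme keeps.
An \emph{estimator} is any function, possibly randomized, of $D$, the
indices, $AS$, and $BS$.
Let $H$ be the Walsh--Hadamard matrix, and assume $k \geq CL^4$, $n \geq C(k
+ \ln m)L$, and $m \geq Cn$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the smallest error
that an estimator can guarantee, with probability $1-\delta$ on each
admissible pair, is of order
\[ \sqrt{\frac kn} + \frac{\sqrt{k_Ak_B} \, L}{n} . \]
So the logarithm can be removed from the first term, but not from the second.
Now take $k_A = k_B = k$, with $\delta$ fixed, $k$ large, $\veps \leq c$, and
$Ck/\veps^2 \leq m \leq e^{k/\veps}$.
The same theorems show that the number of samples needed for error $\veps$ is
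\[ n = \Theta\biggl( \frac{k}{\veps^2} + \frac{k\log k}{\veps} \biggr) . \]
They also give the leading constant.
If $\delta$ is fixed and $k$, $n/(k\ln^2k)$, $m/n$, and $n/(\ln k\ln m)$ all
tend to infinity, then the optimal error is
$(1+o(1))(\sqrt{k_A}+\sqrt{k_B})/\sqrt n$.
In this regime no other input-independent $m \times n$ sketching matrix,
Gaussian or otherwise, permits a smaller constant.

The upper bound is attained by the following \emph{corrected estimator},
which has two threshold parameters $\lambda_A, \lambda_B > 0$.
Compute $[\bar a_1|\dotsb|\bar a_m] := (AS)S^\t$, and keep only its long
columns: let $\wh A$ have columns
\[ \wh a_t := \phi\biggl( \frac{\|\bar a_t\|}{\sqrt{\lambda_A}\,\|AS\|}
\biggr) \bar a_t , \qquad \phi(x) := \min\{1,\max\{0,x-1\}\} , \]
with $\wh A := 0$ if $AS = 0$.
Define $\wh B$ in the same way, and return
\begin{equation} \label{eq:estimator}
\wh M := (AS)(BS)^\t - (\wh AS)(\wh BS)^\t + \wh A \wh B^\t .
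\end{equation}
On the event in Theorem~\ref{thm:upper}, $\wh A$ and $\wh B$ have at most $n$
nonzero columns.
With a fast transform, the cost is then $O(d_Ad_Bn + (d_A+d_B)m\log m)$, as
for the original scheme.
Reweighting the outer products cannot replace this correction:
Theorem~\ref{thm:reweight} shows that it leaves an error of order
$\sqrt{k\ln(k)/n}$ when $k_A = k_B = k \geq C$, $n \geq k\ln k$, and $m \geq
n^{\ln k}$.

The best earlier guarantee for this sketch that we know of is
$n = O((k + \log(1/(\veps\delta)))L/\veps^2)$, due to Cohen, Nelson, and
Woodruff~\cite{CNW16}.
The coupon collector example of~\cite{HMT11,Tro11} shows that $\Omega(k\log
k)$ samples are needed for a subspace embedding.
Theorem~\ref{thm:lower}(a) spreads that example over more coordinates, which
gains the factor $1/\veps$.
Lower bounds corresponding to $n = \Omega(k/\veps^2)$ are known for oblivious
subspace embeddings~\cite{NN14} and for linear sketches of the spectral
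norm~\cite{LW16}; Theorem~\ref{thm:lower}(b) supplies the sharp constant for
matrix products.
One can also avoid the logarithm by changing the sketch, for instance by
using a dense subgaussian matrix~\cite{CNW16} or, for subspace embeddings, a
further sparse factor~\cite{CDDR24} or a second rotation~\cite{Yan26}.
Here the sketch is left as it is.
The idea of reading heavy coordinates off a sketch and treating them
separately comes from the skimmed sketches of~\cite{GGR04}, which estimate
inner products of vectors.

\section{Lower bounds}

The Walsh--Hadamard matrix of order $m = 2^r$ has entries $H_{ti} =
(-1)^{t\cdot i}$ for $t,i \in \F_2^r$.
We write $H_N$ for the one of order $N$.
In each proof below, the input is drawn at random, independently of the
sketch.
Averaging then gives a fixed input on which the estimator fails at least as
often.

\begin{theorem} \label{thm:lower}
\leavevmode
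\begin{enumerate}
\item[(a)]
Let $H$ be the Walsh--Hadamard matrix, and assume $m \geq \max\{30k,
2n/L\}$.
Every estimator has an admissible input on which, with probability greater
than $\delta$, its error is at least
\[ \frac{c\sqrt{k_Ak_B}}{k + n/L} . \]
\item[(b)]
For each $\eta \in (0,1)$ there is $C_\eta$ such that the following holds
when $k$, $n/k$, and $m/n$ are at least $C_\eta$.
Let $S$ be any random $m \times n$ matrix that is independent of the input
and known to the estimator.
Every estimator has an admissible input on which, with probability at least
$1/2$, its error is at least
$(1-\eta)(\sqrt{k_A}+\sqrt{k_B})/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $N$ be the least power of two that is at least $\max\{30k,2n/L\}$.
Then $N \leq m$ and $N \lesssim k + n/L$.
The first $N$ rows of $H$ form the matrix $[H_N|\dotsb|H_N]$.
Say that $i \in [m]$ lies in \emph{cell} $x \in [N]$ if $h_i$ begins with the
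$x$-th column of $H_N$.

A given cell contains no sampled index with probability $\pi := (1-1/N)^n
\geq e^{-2n/N} \geq \delta/k$.
Two given cells are both empty with probability at most $\pi^2$.
By the second moment method, some cell is empty with probability at least
\[ \frac{N\pi}{1+N\pi} \geq \frac{30\delta}{1+30\delta} >
\frac{30\delta}{11} . \]

Take $A := [A_0|0]$ and $B := [B_0|0]$, where $A_0 \in \R^{k_A \times N}$ and
$B_0 \in \R^{k_B \times N}$ are independent and uniformly distributed among
matrices with orthonormal rows.
Condition on $D$ and on indices that leave a cell $x$ empty.
Let $D_0$ be the leading $N \times N$ block of $D$, and put
\[ [u_1|\dotsb|u_N] := A_0D_0H_N/\sqrt N , \qquad
[v_1|\dotsb|v_N] := B_0D_0H_N/\sqrt N . \]
These two matrices have the same joint law as $A_0$ and $B_0$.
Moreover, $AB^\t = \sum_y u_yv_y^\t$, and the estimator sees $u_y$ and $v_y$
only for the occupied cells $y$.

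The variable $\|u_x\|^2$ is distributed as $(g_1^2 + \dotsb + g_{k_A}^2) /
(g_1^2 + \dotsb + g_N^2)$ for independent standard normal $g_j$, and
similarly for $\|v_x\|^2$.
Hence, for a small absolute $c_0 > 0$, the event $\|u_x\|\|v_x\| \geq
c_0\sqrt{k_Ak_B}/N$ has probability at least $0.9$.
Replacing $v_x$ by $-v_x$ preserves this event, the law of the input, and
everything that the estimator sees.
It moves $AB^\t$ by $2\|u_x\|\|v_x\|$ in norm.
So the error is at least $c_0\sqrt{k_Ak_B}/N$ with conditional probability at
least $0.45$.
Finally, $0.45 \cdot 30/11 > 1$.

(b) It suffices to show that the failure probability tends to one along any
sequence on which $k$, $n/k$, and $m/n$ tend to infinity.
Condition on $S$.
By giving the estimator more information, we may assume that $S$ has $n$
orthonormal columns and that $A$ is known.
Let $A \in \R^{k_A \times m}$ be uniformly distributed with orthonormal rows,
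and let $B := FA + G$.
Here $F \in \R^{k_B \times k_A}$ and $G \in \R^{k_B \times m}$ have
independent centered normal entries of variances $1/\sqrt{kn}$ and $1/m$,
respectively.
This pair is admissible, because stable rank is at most rank.

Represent $A$ as $(\Gamma\Gamma^\t)^{-1/2}\Gamma$ with $\Gamma$ a standard
Gaussian matrix.
The usual bounds on extreme singular values of Gaussian
matrices~\cite{DS01} give, in probability,
\[ \|B\| = 1+o(1) , \qquad m\|AS\|^2 \leq (1+o(1))n , \qquad
\|BA^\t - F\| = \|GA^\t\| = o\bigl(\sqrt{k/n}\bigr) . \]
It therefore remains to bound the error in estimating $F$.

The estimator observes $BS = F(AS) + GS$, and $GS$ has independent $N(0,1/m)$
entries.
Given $A$ and $BS$, the rows of $F$ are thus independent Gaussian vectors
with covariance
\[ \bigl( \sqrt{kn}\, I + m\,(AS)(AS)^\t \bigr)^{-1} \succeq
\frac{1-o(1)}{n} \, I . \]
By Anderson's inequality~\cite{And55}, a norm ball of given radius has the
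largest posterior probability when it is centered at the posterior mean.
So the distance from any estimate to $F$ is stochastically at least
$(1-o(1))\|\Xi\|/\sqrt n$, where $\Xi$ is a $k_B \times k_A$ standard
Gaussian matrix.

It remains to note that $\|\Xi\| \geq (1-o(1))(\sqrt{k_A}+\sqrt{k_B})$ in
probability.
To see this, pass to a subsequence on which $\min\{k_A,k_B\}/k$ converges.
If the limit is positive, use the Marchenko--Pastur law.
If it is zero, use the norm of a single row or column.
\end{proof}

The next theorem covers every linear combination of outer products of sampled
columns whose coefficients do not depend on the input.

\begin{theorem} \label{thm:reweight}
Let $H$ be the Walsh--Hadamard matrix, and assume $k_A = k_B = k \geq C$,
$n \geq k\ln k$, and $m \geq n^{\ln k}$.
Let $W \in \R^{n \times n}$ be any function of $D$ and the indices.
There is an admissible input on which, with probability greater than $1/3$,
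the estimate $\wh M = (AS)W(BS)^\t$ has error at least $c\sqrt{k\ln(k)/n}$.
\end{theorem}

\begin{proof}
We may round $k$ down to a power of two.
Let $V \subset \F_2^r$ be a coordinate subspace with $k$ elements.
For $u \in \F_2^r$, let $A_u$ be the matrix whose rows are the coordinate
vectors $e_{u+t}^\t$, $t \in V$.
Draw $u$ and $u'$ independently and uniformly.
The input is $(A_u,A_u)$ or $(A_u,A_{u'})$, with probability $1/2$ each.

Let $p$ be the largest even integer not exceeding $\ln(k)/5$.
With probability at least $1 - n^{2p}/m \geq 0.9$, no nonempty collection of
at most $2p$ of the indices $i_1,\dotsc,i_n$ sums to zero.
Condition on such indices and on $D$.
The signs $\sigma_j := (-1)^{u \cdot i_j}$ are then $2p$-wise independent, as
are the signs $\sigma_j' := (-1)^{u' \cdot i_j}$.
All moments below may therefore be computed with fully independent signs.

Assign the sample $j$ to the cell $x(j) \in V$ given by the coordinate
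projection of $i_j$.
The matrix $O_u := k^{-1/2}H_k\diag(\eps_{u+t} : t \in V)$ is orthogonal, and
the $j$-th column of $O_uA_uS$ is $\sqrt{k/n}\,\sigma_je_{x(j)}$.
Let $W_x$ be $(k/n)W$ with all rows and columns outside cell $x$ set to zero.
On the input $(A_u,A_{u'})$, the $(x,x)$ entry of $O_u\wh MO_{u'}^\t$ is
\[ \zeta_x := \sigma^\t W_x\sigma' . \]
On the input $(A_u,A_u)$, the $(x,x)$ entry of $O_u\wh MO_u^\t$ is
$\sigma^\t W_x\sigma$.

Suppose first that some cell has $|\tr W_x| \leq 0.1$ and $\|W_x\|_F \leq
0.1$.
Then
\[ \E(\sigma^\t W_x\sigma)^2 \leq (\tr W_x)^2 + 2\|W_x\|_F^2 \leq 0.03 . \]
Since $A_uA_u^\t = I$, the error on $(A_u,A_u)$ is at least $1/2$ with
probability at least $0.88$.

Suppose instead that every cell has $|\tr W_x| > 0.1$ or $\|W_x\|_F > 0.1$.
Choose $k/2$ cells with at most $N := \lceil 2n/k \rceil$ samples each, and
let $x$ be one of them.
We have $\|\zeta_x\|_{L_p} \geq \|\zeta_x\|_{L_2} = \|W_x\|_F$.
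Also, with $\tau_j := \sigma_j\sigma_j'$,
\[ \|\zeta_x\|_{L_p} \geq \Bigl\| \sum_j (W_x)_{jj}\tau_j \Bigr\|_{L_p}
\geq \frac{|\tr W_x|}{N} \|\tau_1 + \dotsb + \tau_N\|_{L_p}
\geq \frac{|\tr W_x|}{e} \sqrt{\frac pN} . \]
The first step conditions on $\tau$.
The second averages over permutations of the coefficients, padded with zeros
to length $N$.
The third uses $p \leq N$ and $\E(\tau_1+\dotsb+\tau_N)^p \geq
\binom{N}{p/2}p!/2^{p/2}$.
In either case, $\|\zeta_x\|_{L_p} \geq c\sqrt{pk/n}$.

Hypercontractivity for homogeneous multilinear forms of degree
two~\cite{OD14} gives $\|\zeta_x\|_{L_{2p}} \leq \frac{2p-1}{p-1}
\|\zeta_x\|_{L_p} \leq 3\|\zeta_x\|_{L_p}$.
So the $k/2$ variables $\zeta_x^p/\E\zeta_x^p$ have mean one and variance at
most $9^p \leq \sqrt k$, and they are uncorrelated.
By Chebyshev's inequality, one of them is at least $1/2$, except with
probability $8/\sqrt k$.
Moreover, $A_uA_{u'}^\t = 0$ except with probability $k/m$.
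Thus the error on $(A_u,A_{u'})$ is at least $c\sqrt{pk/n}$ with probability
at least $0.88$.

The overall failure probability is at least $0.9 \cdot 0.88/2 > 1/3$.
\end{proof}

\section{Analysis of the corrected estimator}

\begin{theorem} \label{thm:upper}
For each $\eta \in (0,1)$ there is $C_\eta$ such that the following holds.
Let $H$ be any Hadamard matrix, and assume $k \geq C_\eta L^4$ and $n \geq
C_\eta(k+\ln m)L$.
There are thresholds $\lambda_A,\lambda_B$, depending only on
$k_A,k_B,n,\delta,\eta$, for which the estimator~\eqref{eq:estimator}
satisfies, on each admissible input and with probability at least $1-\delta$,
\[ \|\wh M - AB^\t\| \leq \|A\|\|B\| \biggl(
(1+\eta)\frac{\sqrt{k_A}+\sqrt{k_B}}{\sqrt n}
+ C_\eta\frac{\sqrt{k_Ak_B}\,L}{n} \biggr) . \]
\end{theorem}

The proof uses four lemmas.
Lemma~\ref{lem:bernstein} is a Bernstein inequality in which the logarithm
multiplies a secondary variance parameter $v^2$.
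Lemma~\ref{lem:variance} shows that the random signs make $v$ small as soon
as one of the two factors has short columns.
Together they give Lemma~\ref{lem:short}, which bounds the sketching error
that remains once the interaction between long columns is subtracted.
Lemma~\ref{lem:columns} shows that the long columns can be located from the
sketch.

Write $\Delta := SS^\t - I$, so that
\begin{equation} \label{eq:error}
\wh M - AB^\t = A\Delta B^\t - \wh A\Delta\wh B^\t .
\end{equation}
Let $\lambda(M)$ be the largest squared norm of a column of $M$.
We use $\E_i$ and $\Var_i$ for the mean and variance over a uniform $i \in
[m]$, with $D$ fixed.
If $\|M\| \leq 1$ and $\|M\|_F^2 \leq \kappa$, then the tail inequality
of~\cite{HKZ12b} gives, for $\tau > 0$ and $p \geq 1$,
\begin{equation} \label{eq:quadratic}
\Pr\bigl[ \|M\eps\|^2 > \kappa + 2\sqrt{\kappa\tau} + 2\tau \bigr] \leq
e^{-\tau} , \qquad\text{and hence}\qquad
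\bigl( \E\|M\eps\|^{2p} \bigr)^{1/p} \lesssim \kappa + p .
\end{equation}

Inequalities like the first lemma originate in~\cite{BBvH23,BvH24}.
Its proof is an instance of the Fock space method (see~\cite{BKNPW26}), and
we claim no novelty for it.
We include it because we need a rectangular form with no dependence on the
dimensions.

\begin{lemma} \label{lem:bernstein}
Let $Z$ be a centered random matrix that takes finitely many values.
Assume $\|Z\| \leq R$, $\|\E ZZ^\t\| \leq \sigma_1^2$, $\|\E Z^\t Z\| \leq
\sigma_2^2$, and $\E[\tr(F^\t Z)^2] \leq v^2\|F\|_F^2$ for all $F$.
Let $X := Z_1 + \dotsb + Z_n$ be a sum of independent copies of $Z$.
For every integer $q \geq 1$,
\[ \E\|X\|^{2q} \leq n\,\E\|Z\|_F^2 \cdot \rho^{2q-2} ,
\qquad \rho := \sqrt n\bigl(\sigma_1+\sigma_2+2v\sqrt q\bigr) + Rq . \]
\end{lemma}

\begin{proof}
For vector-valued functions of $Z_1,\dotsc,Z_n$, let $\langle f,g\rangle :=
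\E[f^\t g]$, with norm $\|f\|_2$.
Let $P_j$ average over $Z_j$, and let $Q_j := I - P_j$.
These are commuting orthogonal projections.
Say that $f$ has degree at most $q$ if it is a sum of functions of at most
$q$ variables each.
Such an $f$ lies in the span of the eigenspaces of $\sum_jQ_j$ with
eigenvalues at most $q$, so $\sum_j\|Q_jf\|_2^2 \leq q\|f\|_2^2$.

Let $f$ and $g$ have degree at most $q$.
Since $\langle P_jg,Z_jP_jf\rangle = 0$,
\begin{equation} \label{eq:three}
\langle g,Xf\rangle = \Bigl\langle g,\sum_jZ_jP_jf\Bigr\rangle
+ \Bigl\langle \sum_jZ_j^\t P_jg,f\Bigr\rangle
+ \sum_j\langle Q_jg,Z_jQ_jf\rangle .
\end{equation}
The last sum is at most $Rq\|f\|_2\|g\|_2$.
For the first term, we expand $\|\sum_jZ_jP_jf\|_2^2$.
Each diagonal term is at most $\sigma_2^2\|f\|_2^2$.
For $i \neq j$, the centering of $Z_i$ and $Z_j$ gives
\[ \langle Z_iP_if,Z_jP_jf\rangle = \langle Z_iu,Z_ju'\rangle ,
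\qquad u := P_iQ_jf , \quad u' := P_jQ_if . \]
Fix all variables other than $Z_i$ and $Z_j$.
Then $u$ depends only on $Z_j$, and $u'$ only on $Z_i$.
By duality, $\|\E[Z\psi(Z)]\|_F^2 \leq v^2\,\E\psi(Z)^2$ for every scalar
function $\psi$.
The Cauchy--Schwarz inequality therefore gives
\[ \E[(Z_iu)^\t Z_ju'] = \sum_{r,s,t} \E[Z_{rs}u_t'(Z)] \, \E[Z_{rt}u_s(Z)]
\leq v^2 \bigl(\E\|u'\|^2\bigr)^{1/2} \bigl(\E\|u\|^2\bigr)^{1/2} . \]
After averaging over the other variables, this is at most
$v^2\|Q_if\|_2\|Q_jf\|_2$.
The off-diagonal terms thus sum to at most $v^2nq\|f\|_2^2$, and
\[ \Bigl\|\sum_jZ_jP_jf\Bigr\|_2 \leq \sqrt n(\sigma_2+v\sqrt q)\|f\|_2 . \]
The same argument applies to $Z^\t$.
So \eqref{eq:three} is at most $\rho\|f\|_2\|g\|_2$.

Multiplication by $X$ or $X^\t$ raises the degree by at most one.
On functions of degree less than $q$, it therefore increases $\|\cdot\|_2$ by
a factor of at most $\rho$.
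Now $\|X\|^{2q}$ is at most the squared Frobenius norm of the alternating
product $\dotsm XX^\t X$ with $q$ factors.
Apply the preceding bound $q-1$ times to each column of $X$, and use
$\E\|X\|_F^2 = n\E\|Z\|_F^2$.
\end{proof}

\begin{lemma} \label{lem:variance}
Let $q \geq 4$ and $\kappa_A,\kappa_B \in [q^3,e^q]$.
Assume $\|A\|,\|B\| \leq 1$, $\|A\|_F^2 \leq \kappa_A$, and $\|B\|_F^2 \leq
\kappa_B$.
Put $y_i := ADh_i$ and $z_i := BDh_i$.
With probability at least $1-e^{-q}$ over $D$,
\[ \sup_{\|F\|_F \leq 1} \Var_i(y_i^\t Fz_i)
\lesssim \lambda(B)\kappa_A + q\sqrt{\kappa_B} . \]
\end{lemma}

\begin{proof}
The rows of $H$ are orthogonal, so $\E_i[y_i \otimes z_i] = \sum_sa_s \otimes
b_s$.
Hence the supremum equals $\|W\|^2$, where the $i$-th column of $W$ is
\[ \frac1{\sqrt m}\sum_{s \neq t}\eps_s\eps_tH_{si}H_{ti} \, a_s \otimes b_t
. \]
Let $\eps'$ be an independent copy of $\eps$.
Define $W'$ by the same formula, with $\eps_s\eps_t'$ in place of
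$\eps_s\eps_t$ and with the terms $s = t$ included.
Then $\E\|W\|^{2q} \leq 4^{2q}\,\E\|W'\|^{2q}$ by the usual decoupling
argument.
Indeed, $W$ is four times the average, over all $I \subseteq [m]$, of its
part with $s \in I$ and $t \notin I$, and each such part has the law of a
conditional expectation of $W'$.

Let $G := (A\Theta)^\t(A\Theta)$ and $J_t := \diag(H_{t1},\dotsc,H_{tm})$.
Then
\begin{equation} \label{eq:gram}
(W')^\t W' = \sum_t\|b_t\|^2J_tGJ_t + \sum_{s<t}\eps_s'\eps_t'M_{st} ,
\qquad M_{st} := (b_s^\t b_t)(J_sGJ_t + J_tGJ_s) .
\end{equation}
By Markov's inequality, it is enough to bound the $L_q$ norm of the spectral
norm of each sum.

For the first sum, write $A\Theta = U_1 + U_2$, where $U_1$ keeps the columns
with $\|y_i\|^2 \leq 5\kappa_A$ and $U_2$ keeps the rest.
Then $G \preceq 2U_1^\t U_1 + 2U_2^\t U_2$.
The columns of $H$ are orthogonal, so $\sum_tJ_tU_1^\t U_1J_t$ is $m$ times
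the diagonal part of $U_1^\t U_1$, and has norm at most $5\kappa_A$.
The first sum thus has norm at most
\[ 10\lambda(B)\kappa_A + 2\kappa_B\|U_2\|_F^2 , \qquad\text{where}\quad
\|U_2\|_F^2 = \E_i\bigl[\|y_i\|^2\,\mathbf 1\{\|y_i\|^2 > 5\kappa_A\}\bigr]
. \]
By~\eqref{eq:quadratic} and the Minkowski and Cauchy--Schwarz inequalities,
the $L_q$ norm of $\kappa_B\|U_2\|_F^2$ is at most
$C\kappa_A\kappa_Be^{-\kappa_A/(2q)} \leq C$.

For the second sum, fix $\eps$, and let $\|\cdot\|_{S_q}$ be the Schatten
norm.
By~\cite{RX16}, matrix martingale differences $X_t$ satisfy, for $q \geq 2$,
\[ \Bigl(\E\Bigl\|\sum_tX_t\Bigr\|_{S_q}^q\Bigr)^{2/q} \leq
(q-1)\sum_t\bigl(\E\|X_t\|_{S_q}^q\bigr)^{2/q} . \]
Apply this first to the sum over $t$, and then to each inner sum over $s <
t$.
Since $\|G\| \leq 1$ and $\tr G \leq e^q$, we have $\|M_{st}\|_{S_q} \leq
2e|b_s^\t b_t|$.
The second sum in~\eqref{eq:gram} therefore has $L_q$ norm at most
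$2eq\|B^\t B\|_F \leq 2eq\sqrt{\kappa_B}$.
\end{proof}

\begin{lemma} \label{lem:short}
Let $\eta \in (0,1/2]$, let $q \geq \eta^{-2}$ be an integer, and let
$\kappa_A,\kappa_B \in [q^3,e^{\eta q}]$.
Assume $\|A\|,\|B\| \leq 1$, $\|A\|_F^2 \leq \kappa_A$, and $\|B\|_F^2 \leq
\kappa_B$.
For fixed $\alpha,\beta \in [0,1]^m$, put
\[ A_\circ := A\diag(\alpha) , \qquad B_\circ := B\diag(\beta) , \qquad
\gamma := \lambda(A-A_\circ)\kappa_B + \lambda(B-B_\circ)\kappa_A . \]
With probability at least $1-Ce^{-\eta q}$,
\[ \|A\Delta B^\t - A_\circ\Delta B_\circ^\t\| \leq
(1+C\eta)\frac{\sqrt{\kappa_A}+\sqrt{\kappa_B}}{\sqrt n}
+ C\biggl( \sqrt{\frac{q\gamma}{n}} + \frac{q^2}{\eta\sqrt n}
+ \frac{q\sqrt{\kappa_A\kappa_B}}{n} \biggr) . \]
\end{lemma}

\begin{proof}
Let $\kappa := \max\{\kappa_A,\kappa_B\}$.
Define the two-column matrices $U_i := [ADh_i \,|\, A_\circ Dh_i]$ and $V_i
:= [BDh_i \,|\, {-B_\circ Dh_i}]$, and let $\xi_i := U_iV_i^\t$.
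The matrix to be bounded is $\frac1n\sum_j(\xi_{i_j} - \E_i\xi_i)$.
The expectations of $U_i^\t U_i$ and $V_i^\t V_i$ over $D$ are
\[ \Gamma_A := \sum_s\|a_s\|^2
\begin{bmatrix} 1 & \alpha_s \\ \alpha_s & \alpha_s^2 \end{bmatrix}
\qquad\text{and}\qquad
\Gamma_B := \sum_t\|b_t\|^2
\begin{bmatrix} 1 & -\beta_t \\ -\beta_t & \beta_t^2 \end{bmatrix} . \]
Call $i$ \emph{good} if $U_i^\t U_i \preceq \Gamma_A + \eta\kappa_AI$ and
$V_i^\t V_i \preceq \Gamma_B + \eta\kappa_BI$.
Let $\xi_i' := \xi_i\,\mathbf 1\{i\text{ is good}\}$ and $\xi_i'' := \xi_i -
\xi_i'$.

Each entry of $U_i^\t U_i$ is a form $\eps^\t M\eps$ with $\|M\| \leq 1$ and
$\|M\|_F^2 \leq \kappa_A$.
By the Hanson--Wright inequality~\cite{RV13}, it is within $\eta\kappa_A/2$
of its mean except with probability $2e^{-c\eta^2\kappa_A} \leq 2e^{-cq^2}$.
The same holds for $V_i$ with $\kappa_B$.
Also, $\E\|\xi_i\|_F^4 \lesssim \kappa_A^2\kappa_B^2$
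by~\eqref{eq:quadratic}.
Hence
\[ \E\|\xi_i''\|_F^2 \lesssim \kappa_A\kappa_Be^{-cq^2} \lesssim e^{-2q} . \]
Next, apply Lemma~\ref{lem:variance} to each term in
\[ \xi_i = \bigl((A-A_\circ)Dh_i\bigr)(BDh_i)^\t
+ (A_\circ Dh_i)\bigl((B-B_\circ)Dh_i\bigr)^\t , \]
transposing the first.
We conclude that, with probability at least $1-Ce^{-q}$ over $D$,
\begin{equation} \label{eq:goodD}
\E_i\|\xi_i''\|_F^2 \leq e^{-q} \qquad\text{and}\qquad
\sup_{\|F\|_F \leq 1}\Var_i\bigl(\tr(F^\t\xi_i)\bigr) \lesssim \gamma +
q\sqrt\kappa .
\end{equation}

Fix such a $D$.
By Chebyshev's inequality, $\|\frac1n\sum_j(\xi_{i_j}'' - \E_i\xi_i'')\|_F
\leq 1/\sqrt n$ except with probability $e^{-q}$.
For the good part, we use Lemma~\ref{lem:bernstein} with $Z := \xi_i' -
\E_i\xi_i'$.
Orthogonality of the rows of $H$ gives
\begin{align*}
\E_iZZ^\t
& \preceq \E_i\bigl[U_i(\Gamma_B+\eta\kappa_BI)U_i^\t\bigr] \\
& = \sum_s\Bigl( \sum_t\|b_t\|^2(1-\alpha_s\beta_t)^2 +
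\eta\kappa_B(1+\alpha_s^2) \Bigr)a_sa_s^\t
\ \preceq\ (1+2\eta)\kappa_BAA^\t .
\end{align*}
So we may take $\sigma_1^2 = (1+2\eta)\kappa_B$ and, symmetrically,
$\sigma_2^2 = (1+2\eta)\kappa_A$.
Taking traces gives $\E_i\|Z\|_F^2 \leq \sigma_1^2\kappa_A$.
For good $i$ we have $\|U_i\|^2 \leq 3\kappa_A$ and $\|V_i\|^2 \leq
3\kappa_B$, so we may take $R = 6\sqrt{\kappa_A\kappa_B}$.
By~\eqref{eq:goodD}, we may take $v^2 \lesssim \gamma + q\sqrt\kappa$.
Markov's inequality now gives
\[ \Pr\bigl[\|X\| > e^\eta\rho\bigr] \leq
\frac{n\sigma_1^2\kappa_A}{\rho^2}\,e^{-2\eta q} \leq e^{-\eta q} . \]
To finish, divide by $n$ and use $q\kappa^{1/4} \leq \eta\sqrt\kappa +
q^2/\eta$.
\end{proof}

\begin{lemma} \label{lem:columns}
Assume $\|A\| \leq 1$ and $\|A\|_F^2 \leq \kappa$, and let $1 \leq q \leq
\kappa$.
For every nonempty $T \subseteq [m]$,
\[ \Pr\biggl[ \max_{t \in T}\|A\Delta e_t\| >
C\sqrt{\frac{\kappa+\ln|T|}{n}} \biggr] \leq 8e^{-q} +
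4\Pr\bigl[\|AS\| > 2\bigr] . \]
\end{lemma}

\begin{proof}
Given $D$, the vectors $u_{jt} := \eps_tH_{ti_j}ADh_{i_j}$ are independent
over $j$, with mean $a_t$ and second moment at most $\kappa$.
Since $A\Delta e_t = \frac1n\sum_j(u_{jt}-a_t)$, each fixed $t$ satisfies
$\|A\Delta e_t\| \leq \sqrt{2\kappa/n}$ with conditional probability at least
$1/2$.
Symmetrization with an independent copy of the indices therefore gives, for
$r > 0$ and a fresh vector $\sigma \in \{\pm1\}^n$ of random signs,
\[ \Pr\Bigl[ \max_{t \in T}\|A\Delta e_t\| > 2r + \sqrt{2\kappa/n} \Bigr]
\leq 4\Pr\Bigl[ \max_{t \in T}\Bigl\|\frac1n\sum_j\sigma_ju_{jt}\Bigr\| > r
\Bigr] . \]
Given $D$ and the indices, each vector on the right has the law of
$AS\sigma/\sqrt n$.

By~\eqref{eq:quadratic} and the Minkowski and Markov inequalities,
$\|AS\|_F^2 \leq C\kappa$ except with probability $e^{-q}$.
When this holds and $\|AS\| \leq 2$, apply~\eqref{eq:quadratic} to $AS/2$
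with $\tau = q + \ln|T|$, and take a union bound over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The estimator is homogeneous in each factor, so let $\|A\| = \|B\| = 1$.
Take $\eta \leq 1/2$, let $K$ be a large absolute constant, and put
\[ q := \lceil KL/\eta^2 \rceil , \qquad \ell := q/\eta^2 . \]
The constants $C$ below do not depend on $K$.
For large $C_\eta$, the hypotheses give
\begin{equation} \label{eq:hyp}
k \geq (q/\eta)^4 \qquad\text{and}\qquad n \geq K(k+\ln m)\ell/\eta^2 .
\end{equation}
We show that the error is at most
\begin{equation} \label{eq:target}
(1+C\eta)\frac{\sqrt{k_A}+\sqrt{k_B}}{\sqrt n} +
\frac{C\ell\sqrt{k_Ak_B}}{n} ,
\end{equation}
which proves the theorem after rescaling $\eta$.
If one of $k_A,k_B$ is below $k/\ell$, raise it to that value (integrality
plays no role here).
By~\eqref{eq:hyp}, this adds at most $C\eta\sqrt{k/n}$
to~\eqref{eq:target}.
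So we may assume $k_A,k_B \geq k/\ell \geq q^3$.

\emph{Parameters.}
Every definition and estimate stated below for $A$ has a counterpart with the
two factors exchanged.
Set
\[ \lambda_A := \max\Bigl\{\frac1\ell,\frac{k_A\ell}{\eta^2n}\Bigr\} , \qquad
s_A := \frac{4k_A}{\lambda_A} =
4\min\Bigl\{k_A\ell,\frac{\eta^2n}{\ell}\Bigr\} , \qquad
r_A := \sqrt{\frac{k_A\ell}{n}} \leq \frac1{\sqrt K} . \]
By~\eqref{eq:hyp}, we have $k_A \leq s_A \leq 4k\ell \leq k^2 \leq e^{\eta
q}$ and $qs_A \leq n$.
The set $T_A := \{t : \|a_t\| \geq \sqrt{\lambda_A}/2\}$ has at most $s_A$
elements.
Let $\Pi_A$ be the coordinate projection onto $T_A$.
Finally, put $\alpha_t := \phi(\|a_t\|/\sqrt{\lambda_A})$ and $A_\circ :=
A\diag(\alpha)$.
This is the deterministic matrix that $\wh A$ is meant to estimate.

\emph{The main term.}
Since $\lambda(A-A_\circ) \leq 4\lambda_A$, the quantity $\gamma$ in
Lemma~\ref{lem:short}, with $\kappa_A = k_A$ and $\kappa_B = k_B$, satisfies
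\[ q\gamma \leq 4q(\lambda_Ak_B + \lambda_Bk_A) \leq 8\eta^2k +
\frac{8\ell^2k_Ak_B}{n} . \]
Also, $q^2/\eta \leq \eta\sqrt k$.
So $\|A\Delta B^\t - A_\circ\Delta B_\circ^\t\|$ is at
most~\eqref{eq:target}, except with probability $Ce^{-\eta q}$.
By~\eqref{eq:error}, it remains to compare $\wh A\Delta\wh B^\t$ with
$A_\circ\Delta B_\circ^\t$.

\emph{Auxiliary bounds.}
Let $X$ and $Y$ be fixed matrices that satisfy the hypotheses of
Lemma~\ref{lem:short} with parameters $\kappa_X$ and $\kappa_Y$, where
$q\kappa_Y \leq n$.
Apply that lemma with $X_\circ = X$ and $Y_\circ = 0$, so that $\gamma \leq
\kappa_X$.
Since $q^2/\eta \leq \sqrt{\kappa_X\ell}$, it gives
\[ \|X\Delta Y^\t\| \lesssim \sqrt{\kappa_X\ell/n} + \sqrt{\kappa_Y/n} \]
except with probability $Ce^{-\eta q}$.
Use the parameter $k_A$ for $A$ and $A_\circ$, and the parameter $s_A$ for
$\Pi_A$.
This yields
\begin{equation} \label{eq:aux}
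\|A\Delta A^\t\| \lesssim r_A , \quad
\|A\Delta\Pi_A\| \lesssim r_A , \quad
\|A_\circ\Delta\Pi_B\| \lesssim r_A + \frac{\eta}{\sqrt\ell} , \quad
\|\Pi_A\Delta\Pi_B\| \lesssim 1 .
\end{equation}
In particular, $\bigl|\|AS\|-1\bigr| \leq Cr_A \leq 1/4$ when $K$ is large.
Now apply Lemma~\ref{lem:columns} to $T_A$ and to $[m]$.
Using $\ln s_A \leq q \leq k_A$, $\lambda_A \geq 1/\ell$, and~\eqref{eq:hyp},
we obtain
\begin{equation} \label{eq:cols}
\max_{t \in T_A}\|A\Delta e_t\| \lesssim r_A\sqrt{\lambda_A}
\qquad\text{and}\qquad
\max_{t \in [m]}\|A\Delta e_t\| \leq \frac{\sqrt{\lambda_A}}{4} .
\end{equation}
All of these events, with their counterparts, hold together with probability
at least $1-Ce^{-\eta q} \geq 1-\delta$.
The rest of the argument is deterministic.

\emph{The correction term.}
We have $\bar a_t = a_t + A\Delta e_t$.
Write $\wh a_t = \wh\alpha_t\bar a_t$, where $\wh\alpha_t$ is the weight in
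the definition of $\wh A$.
If $t \notin T_A$, then $\|\bar a_t\| \leq \frac34\sqrt{\lambda_A} \leq
\sqrt{\lambda_A}\|AS\|$, and so $\wh\alpha_t = \alpha_t = 0$.
Hence $\wh A$ has at most $s_A \leq n$ nonzero columns.

The function $\phi$ is $1$-Lipschitz, and $|\phi(x/u)-\phi(x)| \leq 4|u-1|$
for $x \geq 0$ and $|u-1| \leq 1/4$.
So~\eqref{eq:cols} gives $|\wh\alpha_t-\alpha_t| \lesssim r_A$ for $t \in
T_A$.
It follows that
\[ N_A := \wh A - A_\circ = A\Delta\Pi_A\diag(\wh\alpha) +
A\diag(\wh\alpha-\alpha) \]
satisfies $\|N_A\| \lesssim r_A$ and $N_A = N_A\Pi_A$.
By~\eqref{eq:aux},
\begin{align*}
\|\wh A\Delta\wh B^\t - A_\circ\Delta B_\circ^\t\|
& \leq \|N_A\|\|\Pi_A\Delta B_\circ^\t\| + \|A_\circ\Delta\Pi_B\|\|N_B\|
+ \|N_A\|\|\Pi_A\Delta\Pi_B\|\|N_B\| \\
& \lesssim r_Ar_B + \frac{\eta(r_A+r_B)}{\sqrt\ell}
= \frac{\ell\sqrt{k_Ak_B}}{n} + \eta\,\frac{\sqrt{k_A}+\sqrt{k_B}}{\sqrt n} .
\end{align*}
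Adding this to the main term gives~\eqref{eq:target}.
\end{proof}

Theorem~\ref{thm:upper} does not cover failure probabilities below
$e^{-ck^{1/4}}$ or sample sizes below $C(k+\ln m)L$.
We do not determine the optimal error in those ranges in general.

\subsection*{References}
{\def\section*#1{}
}

\end{document}
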